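\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}

\begin{document}

\noindent{\LARGE\textsf{The probability of infsup-convexity and a binomial law for random forms}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract.} A family of functions obeys Gordan's alternative at every level exactly when it is infsup-convex. We determine how likely this is. For $m=o(N)$ independent Gaussian forms of degree $p\ge3$ on the unit sphere of $\RR^N$, the probability is $(\theta_p+o(1))^{m-1}$, with an explicit $\theta_p\in(0,1)$. In particular, Yuan's theorem on two quadratic forms holds for two cubic forms with limiting probability $0.622\ldots$ For fixed $m$, the number of points in a shortest optimal convex combination converges in law to $1+\mathrm{Bin}(m-1,1-\theta_p)$. We also find the probability of infsup-convexity for rotation invariant Gaussian power series that are not polynomials.}

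{\small
\begin{enumerate}
\item Introduction
\item Infsup-convexity and the curvature of the joint range
\item Random forms
\item Random power series
\end{enumerate}}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 90C46, 90C47, 60G15, 52A22, 82B44.}

\noindent{\small\textbf{Key words:} Theorems of the alternative, infsup-convexity, random forms, joint range, spherical spin glasses.}

\section{Introduction}

Gordan's theorem of the alternative \cite{gor} certifies that a system of strict linear inequalities has no solution by means of one convex combination of them. Fan, Glicksberg and Hoffman \cite{fgh} extended it to convex inequalities. Ruiz Gal\'an \cite{rg} found its exact scope: the alternative holds at every level if and only if the family is \emph{infsup-convex}. The known nonconvex examples have special structure. They include two quadratic forms \cite{bri,yua}, quadratic functions given by Z-matrices \cite{rg}, forms of higher degree with a sign pattern \cite{hlq}, and problems whose Lagrangian has a continuous selection of maximizers \cite{cdrs}.

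This leaves open whether infsup-convexity is rare or common among families with no structure. Related questions have been studied for quadratic functions, where semidefinite programming is available. Burer and Ye \cite{by} and Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wk} exhibit random quadratic programs whose relaxation is exact with probability tending to one. Amelunxen and B\"urgisser \cite{ab} express the law of the optimal rank of a random semidefinite program through curvature measures; see also \cite{ors}. We know of no corresponding result in higher degree. Our purpose is to show that there the probability tends neither to zero nor to one, and to compute it. For $m$ Gaussian forms of degree $p\ge3$ on a sphere of large dimension, the limit is $\theta_p^{m-1}$, where
\begin{equation}\label{eq:theta}
\theta_p=\frac{p}{p+z},\qquad (1+z)\log(1+z)=z+\frac{z^2}{p},\quad z>0 .
\end{equation}
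Thus $\theta_3\approx0.623$, $\theta_4\approx0.493$, $\theta_5\approx0.425$, and $\theta_p\sim1/\log p$.

The reason is geometric. The convex hull of the joint range is close to a ball of some radius $E$, but its principal curvatures are either zero or close to $1/C$, with $C<E$. These two facts determine what proportion of the boundary has each number of flat directions, and they give $\theta_p=C/E$. The constant $E$ is the ground state energy of a spherical spin glass \cite{abc,sub1,cs,jt}. The constant $C$ measures the response of one local maximum to an independent perturbation, and it occurs in the work of Subag and Zeitouni \cite{sz} on the extremal process. In physics, the splitting of the total response into a smooth part and jumps is familiar \cite{yr}. We use no information on the extremal process, and this lets us treat growing $m$ and ensembles with any pattern of replica symmetry breaking.

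Section 2 contains the geometric argument, in a form that does not depend on the dimension. In Section 3 we apply it to $m=o(N)$ random forms and obtain \eqref{eq:theta}, together with the binomial law. Section 4 treats general rotation invariant ensembles. There we prove a lower bound for all of them, and the matching upper bound for those that are not polynomial.

\section{Infsup-convexity and the curvature of the joint range}

Throughout, $X$ is the unit sphere of $\RR^N$, $m\ge2$ and $d=m-1$. We write $S^d$, $\BB$ and $\Delta_m$ for the unit sphere, the unit ball and the probability simplex of $\RR^m$. Given a smooth map $\ff=(f_1,\dots,f_m):X\to\RR^m$, put
\[
K=\conv\ff(X),\qquad f_t=\sum_{i=1}^m t_if_i,\qquad h(t)=\max_X f_t\qquad(t\in\RR^m).
\]
Then $h$ is the support function of $K$. The family is infsup-convex on $X$ when
\[
\min_{x\in X}\max_i f_i(x)=\min_{y\in K}\max_i y_i .
\]
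By \cite[Theorem 2.7]{rg}, this happens if and only if, for every $\alpha\in\RR$, exactly one of the following holds:
\begin{enumerate}
\item[(a1)] there is $x\in X$ with $\max_i f_i(x)<\alpha$;
\item[(a2)] there is $t\in\Delta_m$ with $\min_X f_t\ge\alpha$.
\end{enumerate}

\begin{definition}
For $y\in K$, let $n(y)$ be the least number of points of $\ff(X)$ whose convex hull contains $y$. The \emph{order} $R$ of the family is the least value of $n(y)$ among the minimizers $y$ of $\max_i y_i$ on $K$.
\end{definition}

So the family is infsup-convex exactly when $R=1$. Let $k(y)$ be the dimension of the face of $K$ that has $y$ in its relative interior. A shortest representation of $y$ uses affinely independent points and positive weights. Hence $n(y)\le k(y)+1$.

Gradients and Hessians on $X$ are Riemannian. If $t\in S^d$ and $x$ maximizes $f_t$, then $P=-\nabla^2f_t(x)$ is positive semidefinite, and we define
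\[
Q^\eta_{t,x}(s)=\big\langle\nabla f_s(x),(P+\eta I)^{-1}\nabla f_s(x)\big\rangle\qquad(s\perp t).
\]
Here $\eta>0$, and $\eta=0$ is also allowed when $P$ is invertible.

\begin{lemma}\label{le:roll}
Let $a,\eta>0$. Suppose that for each $t\in S^d$ some maximizer $x$ of $f_t$ satisfies $Q^\eta_{t,x}(s)\ge a|s|^2$ for all $s\perp t$. Then $h-a|\cdot|$ is convex.
\end{lemma}

\begin{proof}
Let $e\in\RR^m$ and let $s$ be its component orthogonal to $t$. Since $\nabla f_t(x)=0$, we have $b:=\nabla f_e(x)=\nabla f_s(x)$. Put $v=(P+\eta I)^{-1}b$ and evaluate $f_{t+\tau e}$ at $\exp_x(\tau v)$. This gives
\[
h(t+\tau e)\ge h(t)+\tau f_e(x)+\tau^2\big(\langle b,v\rangle-\tfrac12\langle Pv,v\rangle\big)+O(|\tau|^3).
\]
The coefficient of $\tau^2$ is at least $\frac12\langle b,v\rangle\ge\frac a2|s|^2$, and $\frac a2|s|^2$ is the coefficient of $\tau^2$ in $a|t+\tau e|$. By homogeneity, $h-a|\cdot|$ has nonnegative lower second symmetric derivative along every line that misses the origin. It is therefore convex on these lines, and by continuity on all lines.
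\end{proof}

Fix constants $0<C\le E$ and $w\ge0$, and put $\theta=C/E$. For small $\eps>0$ we consider two conditions.
\begin{enumerate}
\item[$(A_\eps)$] $|h-E|\le\eps$ on $S^d$, and $h-(C-\eps)|\cdot|$ is convex.
\item[$(B_\eps)$] For every $t\in S^d$ and every maximizer $x$ of $f_t$, the operator $P$ is invertible and $|Q^0_{t,x}(s)-C|\le\eps$ for all unit $s\perp t$.
\end{enumerate}
Both are invariant under orthogonal maps of $\RR^m$, and both pass to subfamilies. In this section, the bounds implied by $O(\eps)$ and $o_\eps(1)$ as $\eps\to0$ depend only on $C$, $E$ and $w$. We set $0^0=1$.

Under $(A_\eps)$ we have $K=K'+(C-\eps)\BB$ for some compact convex $K'$. Hence the outer unit normal $\nu$ is Lipschitz on $\partial K$. At almost every $y\in\partial K$, its differential $D\nu$ is a symmetric operator on $\nu(y)^\perp$, with eigenvalues $\kappa_1,\dots,\kappa_d\in[0,1/(C-\eps)]$; see \cite{sch} for background. At least $k(y)$ of them vanish, because $\nu$ is constant on the face of $y$.

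\begin{lemma}\label{le:curv}
Assume $(A_\eps)$ and $(B_\eps)$. At almost every $y\in\partial K$, exactly $n(y)-1$ of the $\kappa_i$ vanish, and the others lie in $[1/(C+\eps),1/(C-\eps)]$. In particular $k(y)=n(y)-1$ almost everywhere.
\end{lemma}

\begin{proof}
By compactness and the implicit function theorem, $S^d$ is covered by finitely many open sets $U$ with the following property: for $t\in U$, all maximizers of $f_t$ lie on finitely many smooth branches $x_j(t)$ of nondegenerate critical points. Put $z_j(t)=\ff(x_j(t))$. Differentiating $\nabla f_t(x_j(t))=0$ gives $Dx_j(t)s=P^{-1}\nabla f_s$. So, when $x_j(t)$ is a maximizer, $Dz_j(t)$ is the symmetric operator on $t^\perp$ with quadratic form $Q^0_{t,x_j(t)}$.

For a set $J$ of branches over $U$, let $Y_{U,J}$ consist of those $y\in\partial K$ for which $t=\nu(y)\in U$, each $x_j(t)$ with $j\in J$ is a maximizer, $n(y)=|J|$, and $y\in\conv\{z_j(t):j\in J\}$. These finitely many Borel sets cover $\partial K$. It therefore suffices to consider a density point $y\in Y_{U,J}$ at which $D\nu$ exists and is symmetric.

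Write $y=\sum_J\lambda_jz_j(t)$. Let $V$ be the span of the differences of these $z_j(t)$, so that $\dim V=n(y)-1$, and let $\Pi$ be the orthogonal projection onto $Z=t^\perp\cap V^\perp$. The operator $D\nu$ vanishes on $V$, and so it maps into $Z$.

Given a unit vector $e\in Z$, density provides $y'\to y$ in $Y_{U,J}$ with $(y'-y)/|y'-y|\to e$. Write $y'=\sum_J\lambda_j'z_j(t')$, where $t'=\nu(y')$. Affine independence gives $\lambda'\to\lambda$, and
\[
\Pi(y'-y)=\Pi\sum_J\lambda_j'\big(z_j(t')-z_j(t)\big).
\]
Dividing by $|y'-y|$ and passing to the limit, we get
\[
e=\Pi\Big(\sum_J\lambda_jDz_j(t)\Big)D\nu\,e .
\]
Thus $D\nu|_Z$ is the inverse of the compression to $Z$ of an operator with spectrum in $[C-\eps,C+\eps]$.
\end{proof}

When $0$ is interior to $K$, let $\sigma$ be the probability measure on $\partial K$ whose radial projection is uniform on $S^d$. The next lemma is an application of Steiner's formula for parallel bodies.

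\begin{lemma}\label{le:steiner}
Under $(A_\eps)$ we have $\sigma\{n=1\}\ge(\theta-O(\eps))^d$. If $(B_\eps)$ also holds, then
\[
\int w^{n-1}\,d\sigma=\big(\theta+(1-\theta)w+O(\eps)\big)^d .
\]
\end{lemma}

\begin{proof}
Let first $w>0$. The body $K_w=wK'+(C-w\eps)\BB$ has support function $wh+(1-w)C$ on $S^d$. Both $\partial K$ and $\partial K_w$ are parametrized by the unit normal bundle of $K'$, so $y\mapsto wy+(1-w)C\nu(y)$ is a Lipschitz bijection between them. The area formula gives
\[
\area(\partial K_w)=\int_{\partial K}\prod_{i=1}^d\big(w+(1-w)C\kappa_i\big).
\]
By continuity this also holds for $w=0$.

Surface area is monotone on convex bodies, so the left side equals $\area(S^d)\,(wE+(1-w)C+O(\eps))^d$. The density of $\sigma$ with respect to surface measure is
\begin{equation}\label{eq:density}
\frac{\langle y,\nu(y)\rangle}{|y|^{m}\area(S^d)}=\frac{(E+O(\eps))^{-d}}{\area(S^d)} .
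\end{equation}
All the factors in the product are nonnegative. Hence
\[
\int\prod_{i=1}^d\big(w+(1-w)C\kappa_i\big)\,d\sigma=\big(\theta+(1-\theta)w+O(\eps)\big)^d .
\]
For $w=0$ the product is at most $(1+O(\eps))^d$, and it vanishes almost everywhere on $\{n>1\}$. This proves the first claim. Under $(B_\eps)$, Lemma \ref{le:curv} shows that the product is $w^{n-1}(1+O(\eps))^d$, which proves the second.
\end{proof}

We now let the family be random. Put $\omega=-(1,\dots,1)/\sqrt m$. When $0$ is interior to $K$, let $y^0$ be the point of $\partial K$ on the ray through $\omega$.

\begin{theorem}\label{th:general}
Let $f_1,\dots,f_m$ be independent copies of a smooth centred Gaussian function on $X$. For the subfamily $f_1,\dots,f_j$, let $\pi_j$ be the probability that $0$ is interior to $K$ and $n(y^0)=1$. Then:
\begin{enumerate}
\item[\rm(i)] $\PP(R=1)\ge\PP(A_\eps)\,(\theta-o_\eps(1))^d$.
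\item[\rm(ii)] $\PP(R=1,\ A_\eps)\le(1+o_\eps(1))^d\max\{\pi_j:(1-4\eps/E)m\le j\le m\}$.
\item[\rm(iii)] With $b=\theta+(1-\theta)w$,
\[
\PP(A_\eps\cap B_\eps)\,(b-o_\eps(1))^d\le\EE\big[w^{R-1};A_\eps\cap B_\eps\big]\le(b+o_\eps(1))^d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The law of $\ff$ is invariant under orthogonal maps of $\RR^m$. So, on the events $A_\eps$ and $A_\eps\cap B_\eps$, any function of $(n(y^0),k(y^0))$ has the same expectation as its $\sigma$-average. The same is true for subfamilies. In view of Lemma \ref{le:steiner}, it remains to compare $R$ with $n(y^0)$. We assume $(A_\eps)$.

\smallskip
\noindent\fbox{Lower bounds} If all coordinates of $\nu=\nu(y^0)$ are negative, then $y^0$ is the only minimizer of $\max_iy_i$ on $K$, and $R=n(y^0)$. Now
\[
\langle\nu,\omega\rangle=\frac{h(\nu)}{|y^0|}\ge\frac{E-\eps}{E+\eps}.
\]
Hence $\nu$ is a positive multiple of $\omega+\beta\zeta$, where $\zeta\perp\omega$ is a unit vector, $0\le\beta\le1/M$, and $M=M(\eps)\to\infty$. Apply to $\ff$ an independent uniform orthogonal map that fixes $\omega$. This preserves the law of $\ff$, the number $n(y^0)$ and both events, and it makes $\zeta$ uniform. The coordinates of $\nu$ are negative if $\max_i|\zeta_i|<M/\sqrt m$. So it suffices to show that this has probability at least $(1-o_\eps(1))^m$.

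For $m<M^2$ the probability is one. For $m\ge M^2$, realize $\zeta$ as the normalized projection on $\omega^\perp$ of a standard Gaussian vector $g$. With probability $(1-o_\eps(1))^m$ we have $|g_i|<M/4$ for all $i$. Given this, Chebyshev's inequality shows that the projection has norm at least $\sqrt m/2$ with probability at least $1/2\ge2^{-m/M^2}$. In that case $\max_i|\zeta_i|<M/\sqrt m$. This proves (i) and the left half of (iii).

\smallskip
\noindent\fbox{Upper bounds} Let $t$ minimize $h(-t)$ on $\Delta_m$, and let $I$ be its support. Comparison with the barycentre gives
\[
\frac{E-\eps}{\sqrt{|I|}}\le(E-\eps)|t|\le h(-t)\le\frac{E+\eps}{\sqrt m},
\]
so $|I|\ge(1-4\eps/E)m$. There are at most $(1+o_\eps(1))^d$ sets that large.

Let $n_I$ and $k_I$ be the numbers $n(y^0)$ and $k(y^0)$ for the subfamily indexed by $I$. By the minimax theorem, each minimizer $y$ of $\max_iy_i$ on $K$ has $y_i=-h(-t)$ for $i\in I$. Its projection to $\RR^I$ is thus the point $y^0$ of that subfamily, and its face projects into the face of that point. Therefore
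\[
n_I\le R\le k_I+1+m-|I| .
\]
The left inequality and a union bound over $I$ give (ii). On $A_\eps\cap B_\eps$ we have $k_I=n_I-1$ almost surely, by Lemma \ref{le:curv}. Hence $w^{R-1}\le\max(1,w)^{m-|I|}w^{n_I-1}$. We sum over the possible sets $I$ and apply Lemma \ref{le:steiner} to each subfamily. Since $|I|-1=(1-O(\eps))d$, the right half of (iii) follows.
\end{proof}

\section{Random forms}

We first prove two lemmas for general ensembles, since Section 4 needs them too. An \emph{ensemble} is a power series $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$, with $\gamma_p\ge0$, whose radius of convergence exceeds $2$ and which satisfies $\xi(1)=1$ and $\xi''(1)>0$. Its random function is
\[
f=\sum_{p\ge1}f^{(p)},\qquad f^{(p)}(x)=\frac{\gamma_p}{\sqrt N}\,\langle G_p,x^{\otimes p}\rangle ,
\]
where all entries of the tensors $G_p$ are independent standard Gaussians. Thus $\EE f(x)f(x')=\xi(\langle x,x'\rangle)/N$. The choice $\xi(q)=q^p$ gives the \emph{Gaussian form of degree $p$}.

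From now on $\xi$ is fixed, $N\to\infty$, $2\le m=o(N)$, and $f_1,\dots,f_m$ are independent copies of $f$. An event is \emph{overwhelming} if, for some $c>0$, it fails with probability at most $e^{-cN}$ for large $N$. We use Gaussian concentration, Sudakov's inequality and nets as in \cite{ver}.

A net argument shows that a Gaussian tensor of order $p+1$, with all dimensions at most $N$, has multilinear norm $O(p\sqrt N)$ outside an event of probability $e^{-pN}$. Treating $t$ as one more argument, we find a constant $\Lambda$ such that, overwhelmingly,
\begin{equation}\label{eq:smooth}
\|D^jf_t(x)\|\le\Lambda\qquad(t\in S^d,\ |x|\le1,\ 0\le j\le3).
\end{equation}
Here $D^j$ denotes Euclidean derivatives. So values, gradients and Hessians are Lipschitz in $(t,x)$, with constants independent of $N$. (To compare Hessians at different points, extend them by zero on $\RR x$.)

For a single function $f$ we have
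\[
P(x):=-\nabla^2f(x)=\partial_rf(x)\,I-W(x),
\]
where $\partial_rf(x)=Df(x)x$ and $W(x)$ is the compression of $D^2f(x)$ to $x^\perp$. For fixed $x$, the matrix $W(x)$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance $\xi''(1)/N$. Its limiting spectral law is the semicircle law $\mathrm{sc}$ of radius $2\sqrt{\xi''(1)}$. If $L>0$, $\xi''(1)L^2\le1$ and $r=\xi''(1)L+1/L$, then
\begin{equation}\label{eq:sc}
\int\frac{\mathrm{sc}(d\lambda)}{r-\lambda}=L,\qquad
\int\log(r-\lambda)\,\mathrm{sc}(d\lambda)=\frac{\xi''(1)L^2}{2}-\log L .
\end{equation}

Put $X_\delta=\{x\in X:f(x)>E-\delta\}$. We will verify the following property for forms below, and for all ensembles in Section 4.
\begin{enumerate}
\item[(H)] The constants $E,L>0$ satisfy $\xi''(1)L^2\le1$, $\xi'(1)L\le E$ and $\EE\max f\to E$. Moreover, with $r=\xi''(1)L+1/L$, for every $\eps>0$ there is $\delta>0$ such that, overwhelmingly, $|\partial_rf-r|\le\eps$ on $X_\delta$.
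\end{enumerate}
Under (H) we take $C=\xi'(1)L$ in Section 2. We also write $L(\eta)=\int(r+\eta-\lambda)^{-1}\mathrm{sc}(d\lambda)$, so that $L(\eta)\to L$ as $\eta\downarrow0$. The uniform semicircle law in the next proof is an idea of Subag \cite{sub2}.

\begin{lemma}\label{le:pair}
Assume {\rm(H)}, and let $g$ be an independent copy of $f$. For all $\eps,\eta\in(0,1)$ there is $\delta>0$ such that, overwhelmingly, every $x\in X_\delta$ satisfies $P(x)\succeq-\frac\eta2I$ and
\[
\Big|\frac1N\tr(P+\eta I)^{-1}-L(\eta)\Big|\le\eps,\qquad
\big|\langle\nabla g,(P+\eta I)^{-1}\nabla g\rangle-\xi'(1)L(\eta)\big|\le\eps .
\]
\end{lemma}

\begin{proof}
By concentration, $\max f\le E+\delta$ overwhelmingly. Suppose that $P(x)$ has an eigenvalue below $-\eta/2$. By \eqref{eq:smooth}, a short step along the eigenvector, in one of the two directions, raises $f$ by a fixed multiple of $\eta^3$. For small $\delta$ this is impossible on $X_\delta$.

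Let $\chi(\lambda)=1/\max(r+\eta-\lambda,\eta/4)$. For fixed $x$, the variable $N^{-1}\tr\chi(W(x))$ is an $O(1/N)$-Lipschitz function of standard Gaussians, and its mean tends to $L(\eta)$. Any fixed deviation therefore has probability at most $e^{-cN^2}$. A net of $X$ of small constant mesh, \eqref{eq:smooth} and Weyl's inequality make this uniform in $x$. Together with (H), this gives the trace estimate, to any prescribed accuracy.

Now condition on $f$. The vector $\nabla g(x)$ is Gaussian with covariance $\xi'(1)I/N$. So, at a given $x\in X_\delta$, the quadratic form in the statement deviates from its mean by $\eps/3$ with probability at most $2e^{-c_1N}$. By \eqref{eq:smooth}, it varies by at most $\eps/3$ between points of $X_\delta$ at distance at most $\rho$. The constants $c_1,\rho>0$ do not depend on $\delta$. It thus suffices to show that, overwhelmingly, every $\rho$-separated set $Y\subset X_\delta$ has at most $2e^{c_1N/2}$ points.

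Each $x\in Y$ has at most one $x'\in Y$ with $|x+x'|<\rho/2$. After discarding at most half of $Y$, we may assume that $|x\pm x'|\ge\rho/2$ for distinct points of $Y$. Since $\xi(q)\le|q|$ on $[-1,1]$, we then have $\EE(g(x)-g(x'))^2\ge\rho^2/(4N)$. Sudakov's inequality gives, with an absolute constant $c_2>0$,
\[
\EE_g\max(f+\sqrt\delta\,g)\ge E-\delta+c_2\rho\sqrt{\delta\log|Y|/N}.
\]
The left side is an $N^{-1/2}$-Lipschitz function of the Gaussians defining $f$, and its mean is $\sqrt{1+\delta}\,\EE\max f$. So it is overwhelmingly at most $E+(E+1)\delta$. Hence $\log|Y|=O(\delta N/\rho^2)$, and we take $\delta$ small.
\end{proof}

\begin{lemma}\label{le:uniform}
Assume {\rm(H)} and let $\eps,\eta>0$ be small. Overwhelmingly,
\[
|Q^\eta_{t,x}(s)-\xi'(1)L(\eta)|\le\eps
\]
for all orthonormal $t,s\in\RR^m$ and all maximizers $x$ of $f_t$. Moreover, $(A_\eps)$ is overwhelming.
\end{lemma}

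\begin{proof}
Take $\delta$ from Lemma \ref{le:pair}, with $\eps/2$ in place of $\eps$. Choose a net of small constant mesh $\rho$ in the set of orthonormal pairs. It has $e^{O(m)}=e^{o(N)}$ elements. So, overwhelmingly, for every pair $(t',s')$ of the net, that lemma applies to $(f_{t'},f_{s'})$ and $|h(t')-E|\le\rho$.

Let $(t,s)$ be within $\rho$ of $(t',s')$, and let $x$ maximize $f_t$. By \eqref{eq:smooth},
\[
|h(t)-E|\le(\Lambda+1)\rho,\qquad f_{t'}(x)\ge E-(2\Lambda+1)\rho>E-\delta .
\]
Hence the estimate for $(t',s')$ holds at $x$, and it transfers to $(t,s)$ with an error $O(\rho/\eta^2)$. This proves the first claim and the bound on $h$. Finally, take $\eta$ and the accuracy so small that $Q^\eta_{t,x}(s)\ge C-\eps$ for unit $s\perp t$, and apply Lemma \ref{le:roll}.
\end{proof}

For the rest of this section, $\xi(q)=q^p$ with $p\ge3$. The equation in \eqref{eq:theta} has exactly one positive root $z$. Indeed, the difference of its two sides vanishes at $0$ together with its derivative, is first convex and then concave, and tends to $-\infty$. Put
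\[
L=\frac1{\sqrt{p(1+z)}},\qquad E=(p+z)L .
\]
It is known that $\EE\max f\to E$; see \cite{cs}, and also \cite{abc,sub1}. The inequality $\log(1+z)>2z/(2+z)$ gives $z>p-2$, that is, $\xi''(1)L^2<1$. By Euler's identity $\partial_rf=pf$, and $pE=\xi''(1)L+1/L$. So (H) holds, with $C=pL$ and $\theta=\theta_p$.

The next lemma is a variant of the first moment computation in \cite{abc}.

\begin{lemma}\label{le:gap}
There are $\eta_0,\delta>0$ such that, overwhelmingly, $P\succeq\eta_0I$ on $X_\delta$.
\end{lemma}

\begin{proof}
Let $4\eta_0=pE-2\sqrt{\xi''(1)}>0$, and suppose that $p\delta\le\eta_0$. Call a critical point \emph{bad} if its value lies in $[E-\delta,E+\delta]$ and $P\not\succeq2\eta_0I$ there. At a bad point $\lambda_{\max}(W)>2\sqrt{\xi''(1)}+\eta_0$. At a fixed $x$, this event $\mathcal W$ has probability at most $e^{-c_0N}$, with $c_0>0$ independent of $\delta$.

The variables $f(x)$, $\nabla f(x)$ and $W(x)$ are independent. By the Kac--Rice formula, the expected number of bad points is at most
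\[
\area(X)\Big(\frac{N}{2\pi p}\Big)^{\frac{N-1}2}\int_{E-\delta}^{E+\delta}\sqrt{\frac N{2\pi}}\,e^{-Nu^2/2}\;\EE\big[|\det(puI-W)|;\mathcal W\big]\,du .
\]
We have $\log|\det(puI-W)|\le\tr\log\max(|puI-W|,\eta_0)$, and the right side is an $O(1)$-Lipschitz function of standard Gaussians. Concentration and the Cauchy--Schwarz inequality thus bound the expected number by
\[
\exp\Big(N\Big(\max_{|u-E|\le\delta}\Theta(u)-\frac{c_0}2+o(1)\Big)\Big),
\]
where
\[
\Theta(u)=\frac{1-\log p-u^2}{2}+\int\log(pu-\lambda)\,\mathrm{sc}(d\lambda).
\]
By \eqref{eq:sc} and \eqref{eq:theta},
\[
2\Theta(E)=\log(1+z)-\frac{z(p+z)}{p(1+z)}=0 .
\]
So, for small $\delta$, there are overwhelmingly no bad points, and $\max f\le E+\delta$.

Each component of $X_\delta$ then contains a local maximum $x'$ with $P(x')\succeq2\eta_0I$. By \eqref{eq:smooth}, $P\succeq\eta_0I$ on a geodesic ball around $x'$ whose radius $\rho$ does not depend on $\delta$. On the boundary of this ball, $f\le E+\delta-\eta_0\rho^2/2<E-\delta$ for small $\delta$. Hence the ball contains the whole component.
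\end{proof}

We arrive at the main result.

\begin{theorem}\label{th:main}
Let $p\ge3$ and $2\le m=o(N)$. Let $R$ be the order of $m$ independent Gaussian forms of degree $p$ on the unit sphere of $\RR^N$. Then, for every $w\ge0$,
\[
\lim_{N\to\infty}\big(\EE\,w^{R-1}\big)^{1/(m-1)}=\theta_p+(1-\theta_p)w .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{le:gap} on a net, as in the proof of Lemma \ref{le:uniform}. Overwhelmingly, $-\nabla^2f_t(x)\succeq\frac{\eta_0}2I$ for all $t\in S^d$ and all maximizers $x$ of $f_t$. Then
\[
|Q^0_{t,x}(s)-Q^\eta_{t,x}(s)|\le4\eta\Lambda^2/\eta_0^2
\]
for unit $s\perp t$. Taking $\eta$ small in Lemma \ref{le:uniform}, we see that $A_\eps\cap B_\eps$ is overwhelming for every small $\eps$. Its complement contributes at most $\max(1,w)^me^{-cN}$ to the expectation, and the $d$-th root of this bound tends to $0$ because $m=o(N)$. Now use Theorem \ref{th:general}(iii), and let first $N\to\infty$ and then $\eps\to0$.
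\end{proof}

\begin{corollary}\label{co:main}
In the setting of Theorem \ref{th:main}:
\begin{enumerate}
\item[\rm(i)] The family is infsup-convex with probability $(\theta_p+o(1))^{m-1}$.
\item[\rm(ii)] If $m$ is fixed, then for $0\le j\le m-1$,
\[
\PP(R=j+1)\longrightarrow\binom{m-1}{j}(1-\theta_p)^j\,\theta_p^{\,m-1-j}.
\]
\item[\rm(iii)] If $m\to\infty$, then $R/m\to1-\theta_p$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $w=0$. In (ii), the generating functions are polynomials of bounded degree that converge pointwise, so their coefficients converge. For (iii), apply Markov's inequality to $w^{R-1}$, with $w$ slightly above and slightly below $1$.
\end{proof}

Lemma \ref{le:steiner} with $w=0$ also shows that, overwhelmingly, $\sigma\{n=1\}<1$. So the joint range $\ff(X)$ is convex only with exponentially small probability. Convexity of the joint range, which explains the case of two quadratic forms, accounts for a vanishing share of the infsup-convex families in Corollary \ref{co:main}.

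\section{Random power series}

For a general ensemble we use the formula for the ground state energy due to Chen and Sen \cite[Theorem 1]{cs} and to Jagannath and Tobasco \cite{jt}. It states that $\EE\max f$ converges to
\begin{equation}\label{eq:parisi}
E=\min_\phi\ \frac12\Big(\xi'(0)\phi(0)+\int_0^1\Big(\xi''(q)\phi(q)+\frac1{\phi(q)}\Big)dq\Big).
\end{equation}
The minimum is over continuous, concave, nonincreasing functions $\phi:[0,1]\to(0,\infty)$, and it is attained at a unique $\phi$. (Those papers have an external field in place of $f^{(1)}$, which is equivalent by rotation invariance.) The minimizer is constant if and only if $\xi''(1)\le\xi'(1)$ \cite{cs}.

For the minimizer $\phi$, put
\[
L=\phi(1),\qquad\ell_1=\phi(0),\qquad\ell_p=(p-1)\int_0^1q^{p-2}\phi(q)\,dq\quad(p\ge2).
\]
Then $\ell_p\ge L$ and $\ell_p\to L$. Stationarity under multiplication of $\phi$ by a constant gives
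\begin{equation}\label{eq:scale}
E=\int_0^1\frac{dq}{\phi(q)}=\sum_pp\gamma_p^2\ell_p .
\end{equation}
Hence
\[
\theta_\xi:=\frac{\xi'(1)\,\phi(1)}{E}\in(0,1],
\]
and $\theta_\xi=1$ exactly when $\xi''(1)\le\xi'(1)$. The following lemma is essentially known (compare \cite{cs,sel}). We include its short proof.

\begin{lemma}\label{le:H}
Every ensemble satisfies {\rm(H)} with these $E$ and $L$. Moreover, for every $p$ and $\eps>0$ there is $\delta>0$ such that, overwhelmingly, $|f^{(p)}-p\gamma_p^2\ell_p|\le\eps$ on $X_\delta$.
\end{lemma}

\begin{proof}
Let $|c_p|\le p$ and $F=\sum_pc_pf^{(p)}$. Formula \eqref{eq:parisi} does not depend on the normalization $\xi(1)=1$. Apply it to $f+\tau F$, with $\phi$ as a competitor. For fixed small $\tau\ne0$ we get, overwhelmingly,
\[
\max(f+\tau F)\le E+\tau\sum_pc_p\,p\gamma_p^2\ell_p+O(\tau^2).
\]
Taking $\tau=\pm\sqrt\delta$ shows that $F=\sum_pc_p\,p\gamma_p^2\ell_p+O(\sqrt\delta)$ on $X_\delta$. This proves the last claim. With $c_p=p$ it shows that, on $X_\delta$, $\partial_rf$ is close to
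\[
r:=\sum_pp^2\gamma_p^2\ell_p=E+\int_0^1(q\xi'')'\phi\,dq .
\]

It remains to check that $\xi''(1)L^2\le1$ and $r=\xi''(1)L+1/L$. Write $\phi(q)=\phi(0)-\int(q-s)_+\,\mu(ds)$ for a measure $\mu$ on $[0,1)$, and put
\[
\psi=\xi''-\phi^{-2},\qquad\Gamma(s)=\int_s^1(q-s)\psi(q)\,dq .
\]
Adding a small atom to $\mu$ shows that $\Gamma\le0$. Letting $s\to1$, we get $\psi(1)\le0$, which is the required inequality. Rescaling $\mu$ shows that $\int\Gamma\,d\mu=0$. So $\Gamma(s)=0$, and hence $s\Gamma'(s)=0$, for $\mu$-almost every $s$. By Fubini's theorem and integration by parts,
\[
0=\int(s\Gamma'-\Gamma)\,d\mu=\int_0^1q\psi\phi'\,dq=\xi''(1)L+\frac1L-\int_0^1(q\xi'')'\phi\,dq-\int_0^1\frac{dq}\phi .
\]
By \eqref{eq:scale}, this is the required identity.
\end{proof}

Lemma \ref{le:gap} fails for some ensembles \cite{sel}, so $(B_\eps)$ is not available in general. We replace it by a change of variables that sharpens the maximum of $f$ through a term of high degree. The device is related to the Gaussian representation of the Wills functional \cite{vit}.

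\begin{theorem}\label{th:series}
Let $2\le m=o(N)$, and let $p_N$ be the probability that $m$ independent functions of the ensemble $\xi$ are infsup-convex on $X$.
\begin{enumerate}
\item[\rm(i)] For every ensemble, $\liminf p_N^{1/(m-1)}\ge\theta_\xi$.
\item[\rm(ii)] If $\xi$ is not a polynomial, then $p_N^{1/(m-1)}\to\theta_\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\fbox{(i)} Combine Lemmas \ref{le:H} and \ref{le:uniform} with Theorem \ref{th:general}(i).

\smallskip
\noindent\fbox{(ii)} By Theorem \ref{th:general}(ii), it suffices to show that $\limsup\pi_m^{1/d}\le\theta_\xi$ for every sequence $2\le m=o(N)$. Fix a small $\eps>0$, and choose $p\ge2$ with $\gamma_p>0$ and $\ell_p<L+\eps$.

We begin with two almost sure facts. First, forms of degree $p$ realize every gradient and every Hessian at a given point of $X$. By parametric transversality, the pairs $(x,t)\in X\times S^d$ for which $x$ is a degenerate critical point of $f_t$ form a finite union of manifolds of dimension less than $d$. In the same way, a single function $f$ has no degenerate critical point. Second, $\max f$ is convex in each $G_j$, and so almost surely differentiable in it. Hence $x^{\otimes j}$ is the same for all maximizers $x$ whenever $\gamma_j>0$. So the maximizer of $f$ is unique, up to sign if $\xi$ is even.

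A point $y\in\partial K$ with $n(y)=1$ has the form $\ff(x)$, where $x$ maximizes some $f_t$ with $t\in S^d$. The degenerate pairs contribute no area. The other pairs lie on countably many smooth branches $x_j(t)$, and $t\mapsto\ff(x_j(t))$ has Jacobian $\det Q^0_{t,x_j(t)}$ at such pairs, as in Lemma \ref{le:curv}. For almost every $t$, all maximizing branches give the same point and the same Jacobian. The area formula therefore yields
\[
\area\{y\in\partial K:n(y)=1\}\le\int_{S^d}\det Q^0_{t,x(t)}\,dt ,
\]
where $x(t)$ is a maximizer of $f_t$.

Call $f$ \emph{typical} if $f^{(p)}\le p\gamma_p^2(L+\eps)$ at all its maximizers. By Lemma \ref{le:H} and the net argument of Lemma \ref{le:uniform}, overwhelmingly every $f_t$ with $t\in S^d$ is typical. Let $P$ be minus the Hessian of $f$ at its maximizer, let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues, and put
\[
u_j=\EE\big[e_j(P^{-1}/N);\ f\text{ typical}\big].
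\]
Given $f_t$, the gradients $\nabla f_s(x(t))$, for $s$ in an orthonormal basis of $t^\perp$, are independent Gaussian vectors with covariance $\xi'(1)I/N$. By the Cauchy--Binet formula, the conditional mean of $\det Q^0_{t,x(t)}$ is $d!\,\xi'(1)^de_d(P^{-1}/N)$, with $P$ taken for $f_t$. Under $(A_\eps)$, the density in \eqref{eq:density} is at most $(E-\eps)^{-d}/\area(S^d)$. Rotation invariance thus gives
\begin{equation}\label{eq:pi}
\pi_m\le\Big(\frac{\xi'(1)}{E-\eps}\Big)^d\,d!\,u_d+e^{-cN}.
\end{equation}

To bound $u_d$, fix all the tensors except $G_p$. For $s>0$, consider the map
\[
T(G_p)=G_p+\lambda\,x^{\otimes p},\qquad\lambda=\frac{s}{p\gamma_p\sqrt N},
\]
where $x$ is the maximizer of $f$. This map is smooth on an open set of full measure. It is injective there, since it is the identity plus the gradient of a convex function. Let $D$ be the differential of $x\mapsto x^{\otimes p}$ on $x^\perp$, so that $D^{\mathsf T}D=pI$. The differential of $T$ is $I+\lambda\gamma_pN^{-1/2}DP^{-1}D^{\mathsf T}$, and its determinant is $\det(I+sP^{-1}/N)$. The image of $T$ has Gaussian measure at most one, so
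\[
\EE\Big[\det(I+sP^{-1}/N)\,\exp\Big(-\frac{s\,f^{(p)}(x)}{p\gamma_p^2}-\frac{\lambda^2}2\Big)\Big]\le1 .
\]
Restricting to typical $f$, we obtain
\begin{equation}\label{eq:sum}
\sum_{j\ge0}u_js^j\le\exp\Big(s(L+\eps)+\frac{s^2}{2p^2\gamma_p^2N}\Big).
\end{equation}

Passing to subsequences, we may assume that $d\to\infty$ or that $d$ is constant. In the first case, take $s=d/L$ and keep only the term $j=d$. Since $d=o(N)$, Stirling's formula gives
\[
\limsup\,(d!\,u_d)^{1/d}\le Le^{\eps/L}.
\]
In the second case, note that for fixed $j$ and $\eta$,
\[
e_j(P^{-1}/N)\ge e_j\big((P+\eta I)^{-1}/N\big)=\frac1{j!}\Big(\frac1N\tr(P+\eta I)^{-1}\Big)^j+O(1/N).
\]
By Lemma \ref{le:pair}, $\liminf u_j\ge L^j/j!$ for every $j$. So \eqref{eq:sum} with $s=1$ gives
\[
\limsup u_d\le\frac{L^d}{d!}+e^{L+\eps}-e^L .
\]
In both cases we insert the bound in \eqref{eq:pi} and let $\eps\to0$.
\end{proof}

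For example, let $\xi(q)=(e^{\beta q}-1)/(e^\beta-1)$ with $\beta>0$, and fix $m\ge2$. The probability that Gordan's alternative holds at every level tends to one if $\beta\le1$, and to a number strictly between zero and one if $\beta>1$. For $\xi(q)=q^2$ we have $\theta_\xi=1$, in agreement with Yuan's theorem.

Two cases are not settled here. For polynomial ensembles with several terms and $\xi''(1)>\xi'(1)$, we have only the lower bound of Theorem \ref{th:series}(i). For the ensembles of Theorem \ref{th:series}(ii), we have determined $\PP(R=1)$ but not the whole law of $R$.

\end{document}
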